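# Kernel ridge regression under dependent sub-Gaussian data: extremal spectra and the exact degree barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wortsman and Loureiro described the spectrum of inner-product kernels on anisotropic Gaussian data, and bounded the degree of the polynomials that kernel ridge regression (KRR) learns under a power-law covariance. We determine how far these conclusions extend when only the covariance and a sub-Gaussian constant are fixed, with no independence between coordinates. First, for every covariance we find, up to constants, the largest and the smallest possible number of kernel eigenvalues above a given level. Gaussian data attain the largest, and under a power law the two differ only by logarithms. Second, we show that the least sample size at which KRR can learn degree $p$ on such data is of order $R_0^{\lfloor p/2\rfloor}r_0^{\,p\bmod 2}$, where $r_0$ and $R_0$ are the two effective dimensions of the covariance. Hence the Gaussian degree barrier holds for all sub-Gaussian power-law data exactly when the exponent is at least $1/2$. For isotropic data and $d^\kappa$ samples, the barrier is $2\lfloor\kappa\rfloor$ instead of $\lfloor\kappa\rfloor$. Both the eigenvalue upper bound and the barrier fail if moments may exceed sub-Gaussian growth by any unbounded factor.

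## 1 Introduction

Let $(x_i,y_i)_{i\le n}$ be i.i.d. samples with $x_i\sim\nu$ on $\mathbb R^d$ and $y_i=f_\star(x_i)+\zeta_i$, where $\mathbb E[\zeta_i|x_i]=0$ and $\mathbb E[\zeta_i^2|x_i]\le v$. Given a kernel $k(x,x')=h(\langle x,x'\rangle)$ with reproducing kernel Hilbert space $\mathcal H$, the KRR predictor and its excess risk are

$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\Big\{\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big\},\qquad R(\hat f_\lambda)=\|\hat f_\lambda-f_\star\|_{L^2(\nu)}^2 .\tag{1.1}$$

What KRR can learn depends on the integral operator $T$ of $k$ on $L^2(\nu)$ and on its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

Wortsman and Loureiro (2025) studied $\nu=\mathcal N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$. They showed that a polynomial kernel has one eigenvalue of order $\sigma^\beta=\prod_j\sigma_j^{\beta_j}$ for each monomial $x^\beta$. They then considered the power law

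$$\sigma_j\propto j^{-\alpha},\qquad \mathrm{Tr}\,\Sigma=1,\tag{1.2}$$

with $\alpha<1$ and $n\asymp d^\kappa$. For a Hermite kernel with this spectrum, they found that KRR learns polynomials of degree at most $D(\kappa)=\lfloor\kappa/(1-\alpha)\rfloor$. They remark that their technique allows independent coordinates, and they leave more general sub-Gaussian data open.

Their conclusions mention only $\Sigma$, and the principal components of real data are uncorrelated but rarely independent. This leads to the following question:

> *Which of these conclusions follow from the covariance and light tails alone?*

Our **main contributions** are:

- **Extremal spectra.** For every $\Sigma$, we give upper and lower bounds on the eigenvalue counting function that hold for all sub-Gaussian laws, and we show that both are attained (Theorem 1). The power-law spectrum is universal up to logarithms (Corollary 1).
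- **Exact degree barrier.** For every $\Sigma$, we prove a lower bound on the sample size needed to learn degree $p$, and we construct data that match it (Theorem 2). Under (1.2), the barrier $D(\kappa)$ survives for $\alpha\ge1/2$. For $\alpha<1/2$ it must be replaced by $\lfloor\kappa\rfloor+\lfloor\kappa+\alpha\rfloor$ (Corollary 2).
- **Necessity of sub-Gaussian tails.** Examples built from random projections show that the moment assumption cannot be relaxed (Theorem 3).

### Further related works

**KRR with anisotropic data.** Liang, Rakhlin and Zhai (2020) treat independent coordinates by orthogonalizing monomials. For Gaussian power-law data, Rizzi, Wortsman and Loureiro (2026) derive sharp risk asymptotics, and Paquette, Xiao and Zhu (2026) identify the logarithmic correction to the spectrum of polynomial random features. Karkada et al. (2025) observe that Gaussian eigenvalue formulas predict kernel spectra on image data well. Theorem 1 says how much of such agreement is forced, in order of magnitude.

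**Polynomial barriers.** On the sphere, $d^\kappa$ samples give degree $\lfloor\kappa\rfloor$ (Ghorbani et al., 2021). For general covariances and $n\asymp r_0^q$, with $r_0$ as in Definition 2, Donhauser, Wu and Yang (2021) obtain the barrier $\lfloor2q\rfloor$ from entrywise estimates. Kaushik, Romberg and Muthukumar (2025) improve it to $\lfloor4q/3\rfloor$ for Gaussian data. These works use independent coordinates. We show that without independence the factor 2 is real, although $\lfloor 2q\rfloor$ is not the exact answer. Our example in degree 2 rests on an effect known from kernel clustering: classes with different covariances can be separated with $n\asymp d$ samples (Couillet and Benaych-Georges, 2016).

**Sub-Gaussian vectors.** We rely on the convex-order comparison of van Handel (2025), and on the coupling with which Hua, Song and Tudose (2026) solved Talagrand's convexity problem. The closest use of these ideas is by Chen and Sanz-Alonso (2026), who derive sharp moment bounds for a single polynomial $\langle A,x^{\otimes p}\rangle$ from Gaussian convex domination. Such bounds control the *top* eigenvalue of a monomial kernel. Our Lemma A.4 is of this kind, and we do not claim it as new. The new estimate is Proposition A.3, which controls the whole spectrum.

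### Notation

Throughout, $\sigma_1\ge\dots\ge\sigma_d>0$ and $\mathrm{Tr}\,\Sigma=1$. For $\mathbf i\in[d]^p$ we write $\sigma_{\mathbf i}=\prod_t\sigma_{i_t}$ and $z_{\mathbf i}=\prod_tz_{i_t}$. For $S\subseteq[p]$, $\mathbf i_S$ is the corresponding subtuple. On vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm. The operator with kernel $\langle x,x'\rangle^p$ is $T_p$. The polynomials of degree less than $p$ form the space $\mathcal P_{<p}$, and $\mathrm{dist}$ is distance in $L^2(\nu)$. Constants $c,C>0$ may change between lines and never depend on $d$ or $n$.

## 2 Main results

**Definition 1 (Sub-Gaussian data).** A vector $z$ is $L$-sub-Gaussian if $\mathbb Ee^{\langle u,z\rangle}\le e^{L^2\|u\|^2/2}$ for all $u$. The class $\mathsf{SG}(\Sigma,L)$ consists of the laws of $x=\Sigma^{1/2}z$, where $z$ is $L$-sub-Gaussian and $\mathbb Ezz^\top=I$.

**Definition 2 (Effective dimensions).** Let $r_0=1/\sigma_1$ and $R_0=1/\mathrm{Tr}\,\Sigma^2$.

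We always have $1\le r_0\le R_0\le r_0^2$. Under (1.2) with $\alpha<1$,

$$r_0\asymp d^{1-\alpha},\qquad R_0=d^{\min(1,\,2-2\alpha)+o(1)}.\tag{2.1}$$

### 2.1 Spectrum of inner-product kernels

In this subsection $h(t)=\sum_{p\le D}h_pt^p$ with all $h_p>0$. For $\varepsilon>0$, let $N_\nu(\varepsilon)$ be the number of eigenvalues of $T$ above $\varepsilon$. For $\varepsilon\in(0,1)$ we compare it with

$$N_{\rm cross}(\varepsilon)=\big|\{\beta\in\mathbb Z_{\ge0}^d:|\beta|\le D,\ \sigma^\beta>\varepsilon\}\big|,\qquad N_{\rm cube}(\varepsilon)=\max_{0\le p\le D}\big|\{j:\sigma_j^p>\varepsilon\}\big|^p .$$

The first counts the monomials in a hyperbolic cross. The second is the size of the largest cube $[s]^p$ of index tuples inside that cross.

**Theorem 1 (Extremal spectra).** There are constants $c,C$, depending only on $h$ and $L$, such that the following hold for every $\Sigma$ and every $\varepsilon\in(0,1)$.

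(a) Every $\nu\in\mathsf{SG}(\Sigma,L)$ satisfies

$$N_\nu(C\varepsilon)\le2N_{\rm cross}(\varepsilon),\qquad N_\nu(c\varepsilon)\ge c\,N_{\rm cube}(\varepsilon).$$

Moreover, with $N=N_{\rm cross}(\varepsilon)$,

$$\lambda_{N+s}\le C\varepsilon\,(1+N/s)\qquad\text{for all }s\ge1.\tag{2.2}$$

(b) Both bounds are attained. The Gaussian law has $N_\nu(c\varepsilon)\ge N_{\rm cross}(\varepsilon)$. Some $\nu\in\mathsf{SG}(\Sigma,\sqrt{D+1})$, depending on $\varepsilon$, has $N_\nu(C\varepsilon)\le C\,N_{\rm cube}(\varepsilon)$.

*Sketch of the proof.* A general $\nu$ has no explicit orthogonal polynomials. We write a multiple of $z$ as a conditional expectation of a Gaussian vector, and expand $z^{\otimes p}$ into conditional Hermite tensors times conditional cumulants. The cumulants are random, so the monomials with $\sigma^\beta\le\varepsilon$ can create eigenvalues far above $\varepsilon$.

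The main step splits each term of the expansion into a piece with operator norm $O(\varepsilon)$ and a piece with trace $O(\varepsilon N)$. The second piece can create only $O(N)$ large eigenvalues. The minimizer in (b) activates a single scale of coordinates in each sample, which removes all monomials that mix scales. Appendices A and B contain the details.

**Remark 1.** Neither half of the Gaussian eigenvalue formula holds verbatim.

- For $\Sigma=I/d$ and $D\ge2$, the law in Example 1 below has $\lambda_{d+2}\ge c/d$, while Gaussian data have $\lambda_{d+2}\asymp d^{-2}$. So the factor $1+N/s$ in (2.2) is needed at $s=1$.
- Let $D=2$, and take $a\ge2$ variances equal to $1/(2a)$ and $a^2$ variances equal to $1/(2a^2)$. At $\varepsilon=1/(5a^3)$ we have $N_{\rm cross}\ge a^3$ and $N_{\rm cube}\le2a^2$. So dependence can lower the count by a power of $d$.

Under a power law, the two extremes are close.

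**Corollary 1 (The power-law spectrum is universal).** Assume (1.2) with any $\alpha\ge0$, and let $1\le p\le D$. For every $\nu\in\mathsf{SG}(\Sigma,L)$,

$$\lambda_m\ge c\,\frac{m^{-\alpha}}{r_0^p}\quad\text{if }m\le cd^p,\qquad\quad\lambda_m\le C\,\frac{m^{-\alpha}(1+\log m)^{\alpha(D-1)}}{r_0^p}\quad\text{if }m\ge Cd^{p-1}.$$

The constants depend only on $h$, $L$ and $\alpha$.

For $\alpha>1$ we have $r_0\asymp1$, so every sub-Gaussian law passes the exponent $\alpha$ to the kernel throughout $m\le cd^D$. The Gaussian logarithm is not universal. Since $N_{\rm cube}(\varepsilon)\le\varepsilon^{-1/\alpha}$, Theorem 1(b) removes it at any prescribed $m$.

### 2.2 Consequences for learning

We now allow kernels of infinite degree.

**Assumption 2.1.** We have $h(t)=\sum_{p\ge0}h_pt^p$ with $h_p\ge0$, and one of the following holds:

1. $h_p\le A^{p+1}/p!$ for some $A$ and all $p$.
2. $h(1)<\infty$ and $\|x\|\le1$ almost surely.

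This covers polynomial and exponential kernels, and neural tangent kernels on normalized inputs. Define the nondecreasing sequence

$$n_p=R_0^{\lfloor p/2\rfloor}\,r_0^{\,p\bmod2}.\tag{2.3}$$

**Theorem 2 (Exact degree barrier).** Fix $p\ge1$ and let Assumption 2.1 hold.

(a) There is $C=C(h,p,L)$ such that, if $R_0\ge C$ and $\nu\in\mathsf{SG}(\Sigma,L)$, then for every training set and every $\lambda>0$,

$$\mathrm{dist}(\hat f_\lambda,\mathcal P_{<p})^2\le\frac{C}{\lambda\,n_p}\sum_{i=1}^ny_i^2 .$$

In particular, if $n/n_p\to0$ while $1/\lambda$ and $\mathbb Ey^2$ stay bounded, then $\mathbb ER(\hat f_\lambda)\ge\mathrm{dist}(f_\star,\mathcal P_{<p})^2-o(1)$.

(b) Suppose $h_0,\dots,h_p>0$. Take any sequence of covariances with $r_0\ge3$, and sample sizes with $n/n_p\to\infty$. There are laws $\nu\in\mathsf{SG}(\Sigma,\sqrt3)$ on the unit sphere and polynomials $f_\star$ of degree $p$ such that

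$$\|f_\star\|_{L^2(\nu)}=1,\qquad f_\star\perp\mathcal P_{<p},\qquad\mathbb ER(\hat f_\lambda)\to0 .$$

This holds for $\lambda=(n/n_p)^{1/4}$. If $v=0$, it also holds for every fixed $\lambda>0$.

Part (a) follows from $\|T_p\|_{\rm op}\le C/n_p$. A large top eigenvalue alone does not give (b). For Gaussian data and even $p$, the constant function already shows $\|T_p\|_{\rm op}\ge1/n_p$, which says nothing about learning degree $p$. The next example puts this eigenvalue on a function orthogonal to all lower degrees. Appendix C has the proofs.

**Example 1 (A hidden correlation).** Draw $\theta$ uniformly from $[-1,1]$. Given $\theta$, let the pairs $(z_{2j},z_{2j+1})$, $1\le j\le(d-1)/2$, be independent, each made of two uniform signs with correlation $\theta$. Let the remaining coordinates, including $z_1$, be independent uniform signs.

Any three coordinates are independent. However, when $R_0\ll r_0^2$, a weighted average $Q$ of the products $z_{2j}z_{2j+1}$ recovers $\theta$, and $\|Q\|_{\mathcal H}^2=O(R_0)$. The Legendre polynomial of degree $b$ in $\theta$ is orthogonal to $\mathcal P_{<2b}$, and it is learned once $n\gg R_0^b$. Multiplying it by $z_1$ adds one degree and costs a factor $r_0$.

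Under (1.2) with $\alpha<1$, we have $n_p=d^{\kappa_p+o(1)}$, where

$$\kappa_p=\lfloor p/2\rfloor\min(1,2-2\alpha)+(p\bmod2)(1-\alpha).$$

If $\kappa>0$ is not one of these values, the largest $p$ with $\kappa_p<\kappa$ is

$$D_\star(\kappa)=\begin{cases}\lfloor\kappa\rfloor+\lfloor\kappa+\alpha\rfloor,&0\le\alpha<1/2,\\[2pt]\lfloor\kappa/(1-\alpha)\rfloor,&1/2\le\alpha<1.\end{cases}$$

**Corollary 2 (Power-law data).** Assume (1.2) with $\alpha<1$, and Assumption 2.1. Let $n\asymp d^\kappa$, where $\kappa$ is neither an integer nor one of the $\kappa_p$. Fix $\lambda>0$ and $v$, and let $\mathbb Ey^2$ be bounded. As $d\to\infty$:

(a) For all $\nu\in\mathsf{SG}(\Sigma,L)$, we have $\mathbb E\,\mathrm{dist}(\hat f_\lambda,\mathcal P_{<D_\star+1})^2\to0$.

(b) If $D_\star\ge1$ and $h_0,\dots,h_{D_\star}>0$, the examples of Theorem 2(b) with $p=D_\star$ have $\mathbb ER(\hat f_\lambda)\to0$.

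(c) Fix $\delta>0$ and let $\mathsf{Low}=\{\beta:\sigma^\beta>d^{-\kappa-\delta}\}$. For each $\nu\in\mathsf{SG}(\Sigma,L)$ there is a space $V$ of polynomials, not depending on the target or the sample, such that

$$\dim V\le d^{-\delta/2}|\mathsf{Low}|,\qquad\mathbb E\,\mathrm{dist}\big(\hat f_\lambda,\ \mathrm{span}\{x^\beta:\beta\in\mathsf{Low}\}+V\big)^2\to0 .$$

For $\alpha\ge1/2$ we have $D_\star=D$, so the barrier of Wortsman and Loureiro needs neither Gaussianity nor independence. For every $\alpha<1/2$ it fails. For instance, $1<\kappa<2-2\alpha$ gives $D(\kappa)=1$ and $D_\star(\kappa)=2$. Part (c) reconciles this with Corollary 1: the additional directions can have about twice the degree, but they are a vanishing fraction of the total.

**Example 2 (Isotropic data).** For $\Sigma=I/d$, we have $n_p=d^{\lceil p/2\rceil}$, against $d^p$ for Gaussian data. Dependence can make a quadratic as cheap as a linear function. A cubic orthogonal to the quadratics always needs order $d^2$ samples.

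**Remark 2 (Vanishing ridge).** In Theorem 2(a), $\lambda$ can be replaced by $\lambda$ plus the least eigenvalue of the kernel matrix. Suppose that the data lie on the unit sphere, $h$ is not a polynomial, $R_0\to\infty$, and $n$ is polynomial in $R_0$. Then that eigenvalue is bounded below with probability tending to one, so the barrier also covers interpolation.

## 3 Examples beyond sub-Gaussian data

The spectrum of a kernel of degree $D$ depends only on moments up to order $2D$. One might therefore expect bounds on finitely many moments of linear forms to suffice. In fact, even bounds on all of them do not suffice unless they grow at the sub-Gaussian rate.

**Theorem 3.** Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded, with $\omega(1)=1$ and $\omega(q)/\sqrt q$ nonincreasing. Put $\Omega=\omega(\sqrt d)$ and $\Sigma=I/d$. Let $h$ have nonnegative coefficients, with $h(1)<\infty$ and $h_2,h_3>0$. Along a sequence $d\to\infty$, each statement below holds for some centered $z$ satisfying

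$$\mathbb Ezz^\top=I,\qquad\|z\|^2=d,\qquad\|\langle u,z\rangle\|_{L^q}\le C\sqrt q\,\omega(q)\|u\|\quad\text{for all }u\text{ and }q\ge2.\tag{3.1}$$

(a) At least $c\,\Omega d$ eigenvalues of $T$ exceed $c\,\Omega/d^2$.

(b) Some cubic $f_\star\perp\mathcal P_{<3}$ of unit norm has $\mathbb ER(\hat f_\lambda)\to0$ whenever $n\Omega^2/d^2\to\infty$, with $\lambda=(n\Omega^2/d^2)^{1/2}$.

Here $N_{\rm cross}(\varepsilon)\le d+1$ for $\varepsilon\ge d^{-2}$, and $n_3=d^2$. So (a) violates the upper bound of Theorem 1 for every choice of constants, and (b) violates Theorem 2(a). For sub-exponential data, where $\omega(q)=\sqrt q$, a cubic is learned once $n\gg d^{3/2}$. Appendix D gives the construction.

## Conclusion

Covariance and sub-Gaussian tails determine the power-law kernel spectrum up to logarithms. They enforce the Gaussian degree barrier exactly when $\alpha\ge1/2$, which is the range where $R_0=r_0^{2+o(1)}$. Our constants depend on the degree, so we have not treated kernels of infinite degree for $\alpha>1$. We have also not computed the risk for a given dependent law. Example 1 shows that this would require more information than the covariance.

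## References

- R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- J. Chen and D. Sanz-Alonso. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084, 2026.
- R. Couillet and F. Benaych-Georges. Kernel spectral clustering of large dimensional data. *Electron. J. Stat.*, 2016.
- K. Donhauser, M. Wu and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*, 2021.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
- D. M. Hua, A. Song and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.
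- D. Karkada, J. Turnbull, Y. Liu and J. Simon. Predicting kernel regression learning curves from only raw data statistics. Preprint, 2025.
- C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.
- T. Liang, A. Rakhlin and X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*, 2020.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.
- E. Paquette, K. L. Xiao and Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578, 2026.
- L. Rizzi, A. Wortsman and B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.
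- A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.

## Appendix A. Decomposing sub-Gaussian monomials

In this appendix $z$ is $L$-sub-Gaussian but need not be isotropic, and we assume only $\sum_j\sigma_j\le1$. Constants depend on $L$ and the degree. Let $g\sim\mathcal N(0,I_d)$. We use three known results.

1. (van Handel, 2025, Theorem 1.1.) There is a universal $c_0$ with the following property. If $X$ is centered and $\mathbb P(|\langle u,X\rangle|>t)\le2e^{-t^2/2}$ for all unit $u$ and $t\ge0$, then $\mathbb E\phi(X)\le\mathbb E\phi(c_0g)$ for all convex $\phi$.
2. (Hua, Song and Tudose, 2026, Proposition 3.3.) Let $\xi$ be centered and finitely supported, with $\mathbb E\phi(\xi)\le\mathbb E\phi(g/2)$ for all convex $\phi$. Then $\xi$ and $g$ can be coupled so that $\mathbb E[g|\xi]=\xi$, and each conditional law of $g$ has a smooth positive log-concave density with respect to $\mathcal N(0,I_d)$.
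3. (Brascamp and Lieb, 1976.) A law with such a density satisfies the Poincaré inequality $\mathrm{Var}\,\phi\le\mathbb E\|\nabla\phi\|^2$.

The first lemma iterates the Poincaré inequality, a standard device (see Adamczak and Wolff, 2015).

**Lemma A.1.** Let $w$ have all exponential moments and satisfy the Poincaré inequality above. Put $\Lambda(t)=\log\mathbb Ee^{\langle t,w\rangle}$. Then $\|\partial_i\nabla^q\Lambda(0)\|\le q!$ for all $i$ and all $q\ge1$.

*Proof.* Let $W_q(w)=\nabla_t^q\,e^{\langle t,w\rangle-\Lambda(t)}\big|_{t=0}$ be the Appell polynomials of $w$. Then $W_0=1$, and $\mathbb EW_q=0$ for $q\ge1$. For a symmetric tensor $B$ of order $q$, differentiating the generating function gives

$$\partial_{w_j}\langle B,W_q\rangle=q\,\langle B(e_j,\cdot),W_{q-1}\rangle .$$

The Poincaré inequality and induction on $q$ yield $\mathbb E\langle B,W_q\rangle^2\le q!^2\|B\|^2$.

Since $\partial_i\Lambda(t)=\mathbb E[w_ie^{\langle t,w\rangle-\Lambda(t)}]$, the tensor $B=\partial_i\nabla^q\Lambda(0)$ equals $\mathbb E[w_iW_q]$. Using $\mathrm{Var}\,w_i\le1$, we get $\|B\|^2=\mathrm{Cov}(w_i,\langle B,W_q\rangle)\le q!\,\|B\|$. ∎

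**Lemma A.2.** Suppose $z$ is finitely supported, and put $\xi=z/(2c_0L)$. There are random tensors $Y_q$ ($q\ge0$) and random symmetric tensors $U_r$ ($r\ge2$) such that, for all $\mathbf i\in[d]^p$,

$$\xi_{\mathbf i}=\sum_{(S,\pi)}Y_{|S|}(\mathbf i_S)\prod_{B\in\pi}U_{|B|}(\mathbf i_B).\tag{A.1}$$

The sum is over subsets $S\subseteq[p]$ and partitions $\pi$ of $[p]\setminus S$ into blocks of size at least 2. For every deterministic tensor $A$ and every $j$,

$$\mathbb E\langle A,Y_q\rangle^2\le q!\,\|A\|^2,\tag{A.2}$$

$$\sum_{l_2,\dots,l_r}U_r(j,l_2,\dots,l_r)^2\le r!^2\quad\text{almost surely.}\tag{A.3}$$

*Proof.* By Chernoff's bound, result 1 applies to $z/L$, so result 2 applies to $\xi$. Define

$$\Lambda(t)=\log\mathbb E[e^{\langle t,g\rangle}|\xi],\qquad\psi(t)=\tfrac12\|t\|^2+\langle t,\xi\rangle-\Lambda(t).$$

Then $\psi(0)=0$, $\nabla\psi(0)=0$, and

$$e^{\langle t,\xi\rangle}=\mathbb E\big[e^{\langle t,g\rangle-\|t\|^2/2}\,\big|\,\xi\big]\;e^{\psi(t)} .$$

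Apply $\partial_{i_1}\cdots\partial_{i_p}$ at $t=0$. The Leibniz and Faà di Bruno formulas give (A.1), with $U_r=\nabla^r\psi(0)$ and $Y_q=\mathbb E[\mathrm{He}_q(g)|\xi]$, where $\mathrm{He}_q$ is the Hermite tensor of order $q$.

Jensen's inequality and $\mathbb E\langle A,\mathrm{He}_q(g)\rangle^2\le q!\|A\|^2$ give (A.2). Finally, $U_2=I-\nabla^2\Lambda(0)$ and $U_r=-\nabla^r\Lambda(0)$ for $r\ge3$. Lemma A.1, applied to each conditional law, gives (A.3). ∎

It suffices to prove the next two results for finitely supported $z$. Indeed, condition $z$ on finite $\sigma$-fields that increase to the one it generates. The conditional expectations are $L$-sub-Gaussian by Jensen's inequality, and they converge to $z$ in every $L^q$ with $q<\infty$. Both results are inequalities between finitely many moments, so they pass to the limit.

**Proposition A.3.** Let $p\le D$ and $\varepsilon\in(0,1)$, and define the random tensor

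$$F(\mathbf i)=\sqrt{\sigma_{\mathbf i}}\;z_{\mathbf i}\,\mathbf 1\{\sigma_{\mathbf i}\le\varepsilon\},\qquad\mathbf i\in[d]^p .$$

For every orthogonal projection $P$ of rank at most $s$,

$$\mathbb E\|PF\|^2\le C\varepsilon\,\big(s+N_{\rm cross}(\varepsilon)\big).$$

*Proof.* The number of terms in (A.1) depends only on $p$. So we may fix $(S,\pi)$ and replace $z_{\mathbf i}$ by $Y(\mathbf i_S)\prod_BU(\mathbf i_B)$.

In each block $B\in\pi$, choose two distinct positions $a_B$ and $b_B$. Put $J=S\cup\{a_B:B\in\pi\}$. Write $F=F'+F''$, where $F'$ keeps the entries with $\sigma_{\mathbf i_J}>\varepsilon$, and $F''$ keeps those with $\sigma_{\mathbf i_J}\le\varepsilon$.

*The piece $F'$ has small trace.* Since $\sigma_{\mathbf i}\le\varepsilon$ on the support of $F$,

$$\|F'\|^2\le\varepsilon\sum_{\mathbf i:\ \sigma_{\mathbf i_J}>\varepsilon}Y(\mathbf i_S)^2\prod_BU(\mathbf i_B)^2 .$$

Fix $\mathbf i_J$ and sum over the other indices. Each block has exactly one index fixed, so by (A.3) it contributes a bounded factor. By (A.2), $\mathbb EY(\mathbf i_S)^2\le p!$. There are at most $p!\,N_{\rm cross}(\varepsilon)$ tuples $\mathbf i_J$ with $\sigma_{\mathbf i_J}>\varepsilon$. Hence

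$$\mathbb E\|F'\|^2\le C\varepsilon N_{\rm cross}(\varepsilon).\tag{A.4}$$

*The piece $F''$ has small operator norm.* Write $\mathbf i=(\mathbf i_S,\mathbf l)$ and $m(\mathbf l)=\prod_{t\notin J}\sigma_{i_t}$. Then $\sigma_{\mathbf i}=m(\mathbf l)\,\sigma_{\mathbf i_J}$. Since every $\sigma_j\le1$, we have $m(\mathbf l)\le\prod_B\sigma_{i_{b_B}}\le1$. In particular, $\sigma_{\mathbf i_J}\le\varepsilon$ implies $\sigma_{\mathbf i}\le\varepsilon$.

For a deterministic tensor $A$, define

$$A_{\mathbf l}(\mathbf i_S)=A(\mathbf i)\sqrt{\sigma_{\mathbf i_J}}\;\mathbf 1\{\sigma_{\mathbf i_J}\le\varepsilon\},\qquad\text{so that}\quad\sum_{\mathbf l}\|A_{\mathbf l}\|^2\le\varepsilon\|A\|^2 .$$

By Cauchy–Schwarz,

$$\langle A,F''\rangle^2=\Big(\sum_{\mathbf l}\sqrt{m(\mathbf l)}\prod_BU(\mathbf l_B)\,\langle A_{\mathbf l},Y\rangle\Big)^2\le\Big(\sum_{\mathbf l}m(\mathbf l)\prod_BU(\mathbf l_B)^2\Big)\sum_{\mathbf l}\langle A_{\mathbf l},Y\rangle^2 .\tag{A.5}$$

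Apply (A.3) in each block with the index in position $b_B$ fixed. The first factor is then at most $\prod_B\big(|B|!^2\sum_j\sigma_j\big)\le C$. This bound is almost sure, so the dependence between $U$ and $Y$ does not matter. By (A.2),

$$\mathbb E\langle A,F''\rangle^2\le C\varepsilon\|A\|^2 .$$

Summing over an orthonormal basis of the range of $P$ gives $\mathbb E\|PF''\|^2\le C\varepsilon s$. Together with (A.4), this proves the claim. ∎

**Lemma A.4** (cf. Chen and Sanz-Alonso, 2026). If $\mathrm{Tr}\,\Sigma=1$, then $\mathbb E\langle A,x^{\otimes p}\rangle^2\le C\|A\|^2/n_p$ for all $A$. Equivalently, $\|T_p\|_{\rm op}\le C/n_p$.

*Proof.* Fix a term $(S,\pi)$ of (A.1). For $\mathbf l\in[d]^r$ with $r\ge2$, we have $\sigma_{\mathbf l}\le\sigma_1^{r-2}(\sigma_{l_1}^2+\sigma_{l_2}^2)/2$. So (A.3) gives, almost surely,

$$\sum_{\mathbf l}\sigma_{\mathbf l}\,U_r(\mathbf l)^2\le C\,r_0^{-(r-2)}R_0^{-1}.$$

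Apply Cauchy–Schwarz as in (A.5), now putting all weights outside $S$ in the first factor. By (A.2) and $\sigma_{\mathbf i_S}\le r_0^{-|S|}$, the term contributes at most $C\,r_0^{-(p-2|\pi|)}R_0^{-|\pi|}\|A\|^2$. Since $R_0\le r_0^2$ and $|\pi|\le\lfloor p/2\rfloor$, this is at most $C\|A\|^2/n_p$. ∎

## Appendix B. Counting the eigenvalues

We use the feature map $\Phi(x)=(\sqrt{h_p}\,x^{\otimes p})_p$ and three standard facts.

- A kernel operator has the same nonzero eigenvalues as the second-moment matrix of its features.
- The norm $\|f\|_{\mathcal H}$ is the least $\|A\|$ with $f=\langle A,\Phi\rangle$.
- If $\|f\|_{L^2}^2\ge\varepsilon\|f\|_{\mathcal H}^2$ on an $m$-dimensional subspace of $\mathcal H$, then $\lambda_m\ge\varepsilon$.

Sub-Gaussianity gives $\mathbb E\langle u,z\rangle^{2p}\le(4L^2p\|u\|^2)^p$ for $p\ge1$. Let $z'$ be an independent copy of $z$. Apply this bound conditionally on $z'$, and then apply Minkowski's inequality to $\sum_ja_j^2z_j'^2$. We obtain

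$$\mathbb E\Big(\sum_ja_jz_jz_j'\Big)^{2p}\le\big(4L^2p\,\|a\|\big)^{2p}.\tag{B.1}$$

### B.1 Proof of Theorem 1(a)

*Upper bound.* Let $N=N_{\rm cross}(\varepsilon)$. Split $\Phi=(\Phi^{\rm lo},\Phi^{\rm hi})$ according to whether $\sigma_{\mathbf i}>\varepsilon$ or not, and split $T=T^{\rm lo}+T^{\rm hi}$ accordingly. The operator $T^{\rm lo}$ has rank at most $N$.

The sum of the $s$ largest eigenvalues of $\mathbb E[F\otimes F]$ is the maximum of $\mathbb E\|PF\|^2$ over projections of rank at most $s$. This sum is subadditive in the operator. Applying Proposition A.3 to each degree gives

$$s\,\lambda_s(T^{\rm hi})\le C\varepsilon(s+N).\tag{B.2}$$

Weyl's inequality gives $\lambda_{N+s}(T)\le\lambda_s(T^{\rm hi})$, which proves (2.2). Taking $s=N+1$ gives $N_\nu(2C\varepsilon)\le2N$. This argument uses only $h_p\ge0$ and $\sum_j\sigma_j\le1$, and it does not use isotropy of $z$.

*Lower bound.* Fix $1\le p\le D$ and $1\le s\le d$. Let $T'$ have kernel $(\sum_{j\le s}z_jz_j')^p$. Since $\langle x,x'\rangle^p=\sum_{\mathbf i}\sigma_{\mathbf i}z_{\mathbf i}z'_{\mathbf i}$, we have $T\succeq h_p\sigma_s^p\,T'$. By Jensen's inequality and (B.1),

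$$\mathrm{rank}\,T'\le s^p,\qquad\mathrm{Tr}\,T'\ge s^p,\qquad\mathrm{Tr}\,T'^2\le Cs^p .$$

So the eigenvalues of $T'$ above $1/2$ sum to at least $s^p/2$. By Cauchy–Schwarz, there are at least $s^p/(4C)$ of them. Thus, for some $c_1\in(0,1]$,

$$N_\nu(h_p\sigma_s^p/2)\ge c_1s^p .\tag{B.3}$$

Take $s=|\{j:\sigma_j^p>\varepsilon\}|$ whenever it is nonzero, and maximize over $p$. The case $p=0$ follows from $\lambda_1\ge h_0$. ∎

### B.2 Proof of Theorem 1(b)

*The maximizer.* This is the lower bound in Proposition 1 of Wortsman and Loureiro (2025). We include a short proof.

Consider $f=\sum_{p\le D}\langle A_p,\mathrm{He}_p(z)\rangle$, with $A_p$ symmetric and supported on $\{\sigma_{\mathbf i}>\varepsilon\}$. These functions form a space of dimension $N_{\rm cross}(\varepsilon)$, and $\|f\|_{L^2}^2=\sum_pp!\|A_p\|^2$. Put $B_p(\mathbf i)=A_p(\mathbf i)/\sqrt{\sigma_{\mathbf i}}$. Then

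$$\langle A_p,\mathrm{He}_p(z)\rangle=\sum_{b\le p/2}\frac{(-1)^bp!}{2^b\,b!\,(p-2b)!}\,\big\langle B_p,\;x^{\otimes(p-2b)}\otimes\Sigma^{\otimes b}\big\rangle .$$

The Frobenius norm of $\Sigma$ is at most 1, so contraction with $\Sigma$ does not increase norms. Hence $\|f\|_{\mathcal H}^2\le C\sum_p\|B_p\|^2\le C\varepsilon^{-1}\|f\|_{L^2}^2$, as required.

*The minimizer.* For $0\le q\le D$, let $J_q$ be the set of $j$ such that $q$ is the largest integer in $\{0,\dots,D\}$ with $\sigma_j^q>\varepsilon$. These sets partition $[d]$. Draw $q$ uniformly. Set $z_j=\sqrt{D+1}\,g_j$ for $j\in J_q$, and $z_j=0$ otherwise. This vector is isotropic and $\sqrt{D+1}$-sub-Gaussian.

The matrix $\mathbb E[\Phi\otimes\Phi]$ is the average of its $D+1$ conditional versions $M_q$. A monomial in the variables of $J_q$ with $|\beta|\le D$ and $\sigma^\beta>\varepsilon$ has degree at most $q$. The number of such monomials is at most

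$$(q+1)\max(1,|J_q|^q)\le(D+1)N_{\rm cube}(\varepsilon).$$

Apply the upper bound of Section B.1 in $\mathbb R^{J_q}$. It shows that $M_q\preceq C\varepsilon I$ on a subspace of codimension at most $2(D+1)N_{\rm cube}(\varepsilon)$. Intersecting these subspaces gives $N_\nu(C\varepsilon)\le2(D+1)^2N_{\rm cube}(\varepsilon)$. ∎

### B.3 Proof of Corollary 1

Here $\sigma_j=j^{-\alpha}/r_0$. For $m\le c_1d^p$, the lower bound is (B.3) with $s=\lceil(m/c_1)^{1/p}\rceil$.

For the upper bound, let $m\ge8Dd^{p-1}$ and put

$$X=\max\Big\{1,\ \frac{m}{8D(1+\log m)^{D-1}}\Big\},\qquad\varepsilon=r_0^{-p}X^{-\alpha}.$$

If $d=1$, then $\lambda_m=0$. Otherwise $\varepsilon<1$.

There are at most $Dd^{p-1}\le m/8$ monomials of degree below $p$. A tuple of length $q\ge p$ with $\sigma_{\mathbf i}>\varepsilon$ must satisfy $i_1\cdots i_q<X$. If $X=1$, there are no such tuples. Otherwise, summing $X/(i_1\cdots i_{q-1})$ over the first $q-1$ indices shows that there are at most $X(1+\log X)^{q-1}\le m/(8D)$.

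Hence $2N_{\rm cross}(\varepsilon)\le m/2$, and Theorem 1 gives $\lambda_m\le C\varepsilon$. ∎

## Appendix C. Generalization error

### C.1 Proof of Theorem 2(a) and Remark 2

**Lemma C.1.** Let $p\ge1$ and let Assumption 2.1 hold. If $R_0\ge C$, then $\sum_{q\ge p}h_q\|T_q\|_{\rm op}\le C/n_p$.

*Proof.* For $p\le q<2p$, use Lemma A.4 and $n_q\ge n_p$. For $q\ge2p$, (B.1) gives

$$\|T_q\|_{\rm op}\le\|T_q\|_{\rm HS}\le\big(4L^2q/\sqrt{R_0}\big)^q .$$

In the first case of Assumption 2.1, these terms sum to at most $A\sum_{q\ge2p}(4eAL^2/\sqrt{R_0})^q\le CR_0^{-p}$. In the second case, $|\langle x,x'\rangle|\le1$, so they sum to at most $h(1)\|T_{2p}\|_{\rm HS}\le CR_0^{-p}$. Finally, $n_p\le R_0^p$. ∎

Write $\hat f_\lambda=\sum_q\sqrt{h_q}\langle A_q,x^{\otimes q}\rangle$ with $\sum_q\|A_q\|^2=\|\hat f_\lambda\|_{\mathcal H}^2$. The triangle inequality, Cauchy–Schwarz and Lemma C.1 give

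$$\Big\|\sum_{q\ge p}\sqrt{h_q}\langle A_q,x^{\otimes q}\rangle\Big\|_{L^2}^2\le\frac{C}{n_p}\|\hat f_\lambda\|_{\mathcal H}^2 .\tag{C.1}$$

If $\mathbf K$ is the kernel matrix, then

$$\|\hat f_\lambda\|_{\mathcal H}^2=y^\top\mathbf K(\mathbf K+\lambda)^{-2}y\le\frac{\|y\|^2}{\lambda+\lambda_{\min}(\mathbf K)} .\tag{C.2}$$

These two bounds prove the first claim of Theorem 2(a). The claim about the risk follows by the triangle inequality.

For Remark 2, suppose $n\le R_0^a$, and choose $q>2a$ with $h_q>0$. Then $\mathbf K\succeq h_q(I+\Delta)$, where $\Delta_{ij}=\langle x_i,x_j\rangle^q\mathbf 1\{i\ne j\}$. By (B.1), $\mathbb E\|\Delta\|^2\le Cn^2R_0^{-q}\to0$. ∎

### C.2 An upper bound on the risk

The bias estimate below is a standard leave-one-out argument (see Mourtada and Rosasco, 2022).

**Lemma C.2.** Suppose $k(x,x)\le\bar k$ almost surely. For every $f\in\mathcal H$ and every $m\ge0$,

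$$\mathbb ER(\hat f_\lambda)\le\Big(1+\frac{\bar k}\lambda\Big)^2\left[\|f-f_\star\|_{L^2}^2+\frac\lambda n\|f\|_{\mathcal H}^2+v\min\Big\{\frac{\bar k}\lambda,\ \frac{2m}n+\frac{2n\bar k\,\lambda_{m+1}}{\lambda^2}\Big\}\right].$$

*Proof.* Draw $n+1$ samples with kernel matrix $\mathbf K$. Write $H(M)=M(M+\lambda)^{-1}$, $H=H(\mathbf K)$ and $u=(f_\star(x_j))_j$.

The predictor trained without sample $i$ takes the value $\sum_{j\ne i}H_{ij}y_j/(1-H_{ii})$ at $x_i$. Its error there is

$$\frac{-((I-H)u)_i+\sum_{j\ne i}H_{ij}\zeta_j}{1-H_{ii}},\qquad\text{where}\quad1-H_{ii}=\lambda\big[(\mathbf K+\lambda)^{-1}\big]_{ii}\ge\frac{\lambda}{\lambda+\bar k}.$$

Averaging over $i$ and over the noise,

$$\mathbb ER(\hat f_\lambda)\le\Big(1+\frac{\bar k}\lambda\Big)^2\frac1{n+1}\,\mathbb E\Big[\|(I-H)u\|^2+v\sum_{i\ne j}H_{ij}^2\Big].$$

The vector $Hu$ is the KRR fit to the noiseless labels. Comparing objectives in (1.1) gives

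$$\|(I-H)u\|^2\le\sum_j(f-f_\star)(x_j)^2+\lambda\|f\|_{\mathcal H}^2 .$$

For the noise term, one bound is $\|H\|^2\le\mathrm{Tr}\,H\le(n+1)\bar k/\lambda$.

For the other bound, remove from $\Phi$ its components along the top $m$ eigenvectors of $\mathbb E[\Phi\otimes\Phi]$. Let $\mathbf K'$ be the resulting kernel matrix, and let $\Delta$ be its off-diagonal part. Then $0\preceq H-H(\mathbf K')\preceq I$, and this difference has rank at most $m$. The resolvent identity gives $\|H(\mathbf K')-H(\mathbf K'-\Delta)\|\le\|\Delta\|/\lambda$. Since $H(\mathbf K'-\Delta)$ is diagonal,

$$\sum_{i\ne j}H_{ij}^2\le2m+2\|\Delta\|^2/\lambda^2 .$$

Finally, $\mathbb E\|\Delta\|^2=n(n+1)\sum_{j>m}\lambda_j^2\le n(n+1)\bar k\,\lambda_{m+1}$. ∎

### C.3 Proof of Theorem 2(b)

Let $P_b$ be the Legendre polynomials, orthonormal for the uniform law on $[-1,1]$. Write $p=2b+\iota$ with $\iota\in\{0,1\}$, and put $\rho=R_0/r_0^2$.

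**First construction, for small $\rho$.** Take the law of Example 1. Explicitly, $z_{2j+1}=z_{2j}\eta_j$, where the signs $\eta_j$ are independent given $\theta$ and have conditional mean $\theta$. Conditioning on $\eta$ shows that $z$ is $\sqrt2$-sub-Gaussian. It is isotropic because $\mathbb E\theta=0$, and $\|x\|=1$. Define

$$Z=\sum_j\sigma_{2j}\sigma_{2j+1},\qquad w_j=\frac{\sigma_{2j}\sigma_{2j+1}}Z,\qquad Q=\sum_jw_j\eta_j .$$

If $\rho\le1/4$, then $Z\ge\frac12\sum_{i\ge3}\sigma_i^2\ge1/(4R_0)$. Therefore

$$\mathbb E(Q-\theta)^2\le\sum_jw_j^2\le\max_jw_j\le4\rho .$$

Also $Q=\langle B,x^{\otimes2}\rangle$, where

$$B=Z^{-1}\sum_j\sqrt{\sigma_{2j}\sigma_{2j+1}}\;e_{2j}\otimes e_{2j+1},\qquad\|B\|^2=1/Z\le4R_0 .$$

Put $f=z_1^\iota P_b(Q)$ and $\varphi=z_1^\iota P_b(\theta)$. For $a\le b$, the function $z_1^\iota Q^a$ has coefficient tensor $(\sqrt{r_0}\,e_1)^{\otimes\iota}\otimes B^{\otimes a}$. Moreover, $P_b$ is Lipschitz on $[-1,1]$, which contains $Q$ and $\theta$. Hence

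$$\|f\|_{\mathcal H}^2\le Cr_0^\iota R_0^b=Cn_p,\qquad\|f-\varphi\|_{L^2}^2\le C\rho,\qquad\|\varphi\|_{L^2}=1 .$$

We claim that $\varphi\perp\mathcal P_{<p}$. For a monomial $z^\beta$, the conditional expectation $\mathbb E[z_1^\iota z^\beta|\theta]$ is either $0$ or $\theta^a$. Here $a$ is the number of pairs in which both exponents are odd. The second case requires $\beta_1\equiv\iota\pmod2$, so $2a+\iota\le|\beta|$. If $|\beta|<p$, then $a<b$, and $\mathbb E[\theta^aP_b(\theta)]=0$. This proves the claim.

Let $\Pi$ be the orthogonal projection onto $\mathcal P_{<p}$. Then $\|\Pi f\|_{L^2}=\|\Pi(f-\varphi)\|_{L^2}\le C\sqrt\rho$. For small $\rho$, set

$$f_\star=\frac{f-\Pi f}{\|f-\Pi f\|_{L^2}} .$$

This polynomial has degree $p$ and unit norm, it is orthogonal to $\mathcal P_{<p}$, and $\|f-f_\star\|_{L^2}^2\le C\rho$.

This construction also proves the first claim of Remark 1. For $\Sigma=I/d$, the functions $1,z_1,\dots,z_d,Q$ are orthogonal in $L^2$, and $\mathbb EQ^2\ge1/3$. Their coefficient tensors are orthogonal, with squared norms at most $Cd$. Hence $\lambda_{d+2}\ge c/d$.

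**Second construction, for any $\rho$.** Let $z_1$ be uniform on $[-\sqrt3,\sqrt3]$. With independent uniform signs $\chi_j$, put

$$z_j=\chi_j\sqrt{\frac{1-\sigma_1z_1^2}{1-\sigma_1}},\qquad j\ge2 .$$

This is well defined because $\sigma_1\le1/3$. The vector $z$ is isotropic and $\|x\|=1$. Conditioning on the absolute values of its coordinates shows that it is $\sqrt3$-sub-Gaussian.

Each $\mathbb E[z^\beta|z_1]$ is a polynomial in $z_1$ of degree at most $|\beta|$. So $f=f_\star=P_p(z_1/\sqrt3)$ has unit norm and is orthogonal to $\mathcal P_{<p}$. Since $z_1=\sqrt{r_0}\,x_1$,

$$\|f\|_{\mathcal H}^2\le Cr_0^p=Cn_p\,\rho^{-b}.$$

**Choosing between them.** Let $\tau=n/n_p\to\infty$. Use the first construction if $\rho\le\tau^{-1/p}$, and the second otherwise. In both cases,

$$\|f-f_\star\|_{L^2}\to0,\qquad\|f\|_{\mathcal H}^2/n\le C\tau^{-1/2}.\tag{C.3}$$

Lemma C.2 with $\bar k=h(1)$ gives $\mathbb ER(\hat f_\lambda)\to0$, both for $\lambda=\tau^{1/4}$ and for fixed $\lambda$ with $v=0$. ∎

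When $\rho\to0$, as under (1.2) with $\alpha\le1/2$, the first construction alone gives (C.3). One law then serves for all $p$.

### C.4 Proof of Corollary 2

(a) Apply Theorem 2(a) with $p=D_\star+1$, for which $\kappa_p>\kappa$.

(b) By (C.3) and Lemma C.2, it suffices to find $m=o(n)$ with $n\lambda_m\to0$. Let $\ell=\lfloor\kappa\rfloor$ and $m=\lceil d^{\kappa-\eta}\rceil$, where $0<\eta<\kappa-\ell$. Choose $D\ge\ell+1$ with $\kappa_{D+1}>\kappa$.

By Lemma C.1, the degrees above $D$ contribute $o(1/n)$ to $T$ in operator norm. For the remaining degrees, use the upper bound of Corollary 1 with $p=\ell+1$, whose proof needs only nonnegative coefficients. This gives

$$n\lambda_m\le o(1)+d^{-(1-\alpha)(\ell+1-\kappa)+\alpha\eta+o(1)},$$

which tends to zero for small $\eta$.

(c) Let $\varepsilon=d^{-\kappa-\delta}$, and choose $D$ with $\kappa_{D+1}>\kappa+\delta$. Split the features of degree at most $D$ as in Section B.1. Put $s=\lfloor d^{-\delta/2}|\mathsf{Low}|\rfloor$. Let $V$ be spanned by the functions $\langle u_j,\Phi^{\rm hi}\rangle$, where $u_1,\dots,u_s$ are the top eigenvectors of $\mathbb E[\Phi^{\rm hi}\otimes\Phi^{\rm hi}]$.

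Since $N_{\rm cross}(\varepsilon)\le|\mathsf{Low}|$, (B.2) gives $\lambda_{s+1}(T^{\rm hi})\le Cd^{-\kappa-\delta/2}$. The degrees above $D$ are controlled by (C.1). So the squared distance in (c) is at most $Cd^{-\kappa-\delta/2}\|\hat f_\lambda\|_{\mathcal H}^2$. By (C.2), its expectation is $O(d^{-\delta/2})$. ∎

## Appendix D. Heavier tails

We prove Theorem 3. Let $N=3t$, with $t$ a power of 2. Identify $\mathbb R^d$, where $d=(N-1)(N+2)/2$, with the space of traceless symmetric $N\times N$ matrices. Then $N^2/2\le d\le N^2$ and $\Omega^2\le N$.

Put $r=\lceil N/\Omega^2\rceil$. For large $N$ we have $r\le2N/\Omega^2\le N/4$. Let $P$ be a uniformly random orthogonal projection of rank $r$, and set

$$w=a\Big(P-\frac rNI\Big),\qquad a^2\,r\Big(1-\frac rN\Big)=d .$$

Then $\mathbb Ew=0$, $\|w\|^2=d$ and $a\asymp N/\sqrt r$.

**Lemma D.1.** The vector $w$ satisfies (3.1). The quantity $\mathrm{Tr}\,w^3$ is deterministic and at least $ad/2$. Moreover, for some $\gamma\ge c/\sqrt r$ and all traceless symmetric $B_1,B_2,B_3$,

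$$\mathbb E\,\langle B_1,w\rangle\langle B_2,w\rangle\langle B_3,w\rangle=\gamma\,\mathrm{Tr}(B_1B_2B_3).\tag{D.1}$$

*Proof.* The map $B\mapsto\mathbb E\langle B,w\rangle^j$ is invariant under orthogonal conjugation. So it is a homogeneous symmetric polynomial of degree $j$ in the eigenvalues of $B$. Since $\mathrm{Tr}\,B=0$, for $j=2,3$ it is a multiple of $\mathrm{Tr}\,B^j$. For $j=2$, together with $\|w\|^2=d$, this gives isotropy. For $j=3$, polarization gives (D.1).

From the eigenvalues of $w$, we compute $\mathrm{Tr}\,w^3=ad(1-2r/N)\ge ad/2$. Let $\mathsf M$ be the tensor of the form $\mathrm{Tr}(B_1B_2B_3)$. It is a restriction of the matrix multiplication tensor, so $\|\mathsf M\|^2\le N^3$. Since

$$\mathrm{Tr}\,w^3=\langle\mathsf M,\mathbb Ew^{\otimes3}\rangle=\gamma\|\mathsf M\|^2,$$

we get $\gamma\ge c/\sqrt r$.

It remains to bound the moments of $\langle B,w\rangle=a\langle B,P\rangle$ for $\|B\|=1$. We give two bounds.

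First, realize $P$ as the projection onto the columns of a standard Gaussian $N\times r$ matrix $G$. Rotation invariance gives $\mathbb E[GG^\top|P]=NP$. The variable $\langle B,GG^\top\rangle$ is a centered Gaussian quadratic form, whose matrix has Frobenius norm $\sqrt r$ and operator norm at most 1. By the Hanson–Wright inequality, its $L^q$ norm is at most $C(\sqrt{qr}+q)$. Jensen's inequality then gives

$$\|\langle B,w\rangle\|_{L^q}\le C\big(\sqrt q+q/\sqrt r\big).$$

Second, write $P=OP_0O^\top$ with $O$ uniform on $SO(N)$. The map $O\mapsto\langle B,OP_0O^\top\rangle$ is 2-Lipschitz in Frobenius norm. Centered 1-Lipschitz functions on $SO(N)$ have $L^q$ norm at most $C\sqrt{q/N}$ (Meckes, 2019, Chapter 5). So

$$\|\langle B,w\rangle\|_{L^q}\le C\sqrt{qN/r}.$$

Together, these give the bound $C\sqrt q\,\big(1+\sqrt{\min(q,N)/r}\big)$. By the two monotonicity assumptions on $\omega$,

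$$\min(q,N)/r\le\min(q,N)\,\omega(N)^2/N\le\omega(q)^2 .$$

This proves (3.1). ∎

Property (3.1) is preserved when an independent random orthogonal map of $\mathbb R^d$ is applied to $w$. Both examples have this form.

**Proof of (a).** Partition $[N]$ into sets $I,J,K$ of size $t$. The matrices $E_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$, indexed by unordered pairs, are orthonormal. Write $w_{ij}=\langle E_{ij},w\rangle$. By (D.1), for $i,i'\in I$, $j,j'\in J$ and $l\in K$,

$$\mathbb E[w_{il}w_{lj}w_{i'j'}]=\frac{\gamma}{\sqrt8}\,\mathbf 1\{(i,j)=(i',j')\}.$$

Let $M=\lceil\Omega\rceil$, which is at most $t$ for large $N$. Take orthogonal vectors $\chi_1,\dots,\chi_M\in\{\pm1\}^K$ from a Hadamard matrix. Draw $\theta$ uniformly from $[M]$. Obtain $z$ from $w$ by multiplying each coordinate $w_{il}$, with $i\in I$ and $l\in K$, by $\chi_\theta(l)$. For $b\in[M]$, $i\in I$ and $j\in J$, define

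$$A_{bij}=t^{-1/2}\sum_{l\in K}\chi_b(l)\,E_{il}\otimes E_{lj},\qquad\psi_{bij}=\sqrt M\,\mathbf 1\{\theta=b\}\,w_{ij}.$$

The tensors $A_{bij}$ are orthonormal, and so are the random variables $\psi_{bij}$. By orthogonality of the $\chi_b$,

$$\mathbb E\big[\langle A_{bij},z^{\otimes2}\rangle\,\psi_{b'i'j'}\big]=\gamma\sqrt{\frac t{8M}}\;\mathbf 1\{(b,i,j)=(b',i',j')\}.$$

For every $A$ in the span of the $A_{bij}$, Bessel's inequality gives

$$\mathbb E\langle A,z^{\otimes2}\rangle^2\ge\frac{\gamma^2t}{8M}\|A\|^2\ge c\,\Omega\,\|A\|^2 .$$

This span has dimension $Mt^2\ge c\,\Omega d$. Since $x=z/\sqrt d$ and $T\succeq h_2T_2$, part (a) follows.

**Proof of (b).** Let $z=\theta w$, with an independent uniform sign $\theta$. The cubic

$$f_\star=\frac{\mathrm{Tr}\,z^3}{ad(1-2r/N)}$$

equals $\theta$ almost surely, so it has unit norm. It is orthogonal to $\mathcal P_{<3}$, because $\mathbb E\theta=0$, $\mathbb E[\theta z]=\mathbb Ew=0$ and $\mathbb E[\theta z^{\otimes2}]=0$. Using $a^2\ge d/r$,

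$$\|f_\star\|_{\mathcal H}^2\le\frac{4d^3\|\mathsf M\|^2}{h_3\,a^2d^2}\le CN^3r\le\frac{Cd^2}{\Omega^2}.$$

Lemma C.2 with $f=f_\star$ and $\lambda=(n\Omega^2/d^2)^{1/2}$ gives $\mathbb ER(\hat f_\lambda)=O(1/\lambda)$, which tends to zero. ∎
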